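\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{problem}{Problem}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\renewcommand{\labelenumi}{\textup{(\roman{enumi})}}

\newcommand{\HH}{\mathcal H}
\newcommand{\GG}{\mathcal G}
\newcommand{\KK}{\mathcal K}
\newcommand{\NN}{\mathbb N}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\Fix}{\operatorname{Fix}}
\newcommand{\scal}[2]{\langle #1\mid #2\rangle}
\newcommand{\weakly}{\rightharpoonup}

\title{A Short Convergence Proof for Randomly Activated\\
Primal-Dual Splitting with a priori Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

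\begin{document}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Brice\~no-Arias, Deride, and Vega on the almost sure weak convergence of a primal-dual splitting in which a randomly chosen averaged operator is applied to each primal iterate. Once the index of the dual variable is shifted by one, every iteration of the method is itself an averaged operator, for a single norm that does not depend on the random choice. The iterates are therefore Fej\'er monotone along every sample path, and the only probabilistic estimate left is the expectation of one series. The proof needs no martingale theory, no enlarged state space, and no theorem on sums of maximally monotone operators. It covers both cases of the theorem and the whole range of step sizes.
\end{abstract}

\section{Introduction}

This paper concerns primal-dual monotone inclusions in which the primal solution is sought among the common fixed points of averaged operators $T_1,\ldots,T_m$. Such a priori information appears in constrained convex optimization, where the $T_i$ are projections onto some of the constraints, and in the search for a common solution to several inclusions.

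Without the operators $T_i$, the problem is solved by the splitting of V\~u \cite{Vu} and Condat \cite{Condat}, which extends that of Chambolle and Pock \cite{CP}. Brice\~no-Arias and L\'opez Rivera \cite{BL} inserted one operator after the primal step and adapted the extrapolation to it. Brice\~no-Arias, Deride, and Vega \cite[Theorem~3.1]{BDV} let this operator be drawn at random from $\{\Id,T_1,\ldots,T_m\}$ and proved almost sure weak convergence. Their result includes cyclic, Bernoulli, and Kaczmarz-type rules.

The proof in \cite{BDV} develops the energy estimate of \cite{BL} and has three main ingredients. The first is a Lyapunov function of three variables, which stores the previous primal displacement and whose decrease is obtained by tuning a parameter in Young's inequality. The second is the convergence theorem for stochastic quasi-Fej\'er sequences \cite[Proposition~2.3]{CoPe}, which rests on the Robbins--Siegmund theorem. The third is the maximal monotonicity of the primal-dual operator, obtained from a sum theorem and used to identify weak cluster points. Later work reduces its convergence statement to \cite{BL} (see \cite{BDLS}) or extends the techniques of \cite{BDV} to noisy data (see \cite{VMRV}). We are not aware of another proof of the theorem.

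Our purpose is to remove all three ingredients. We pair the primal iterate $x^k$ with the dual iterate $u^{k+1}$ instead of $u^k$. The method then has no memory and reads $z^{k+1}=W_{\epsilon_{k+1}}z^k$, for deterministic operators $W_0,\ldots,W_m$. Adding three inequalities shows that all the $W_i$ are averaged for the same norm and that their common fixed points are the solutions. Convergence then follows from the deterministic lemmas of Browder and Opial.

The tools are known. The norm is the one used by He and Yuan \cite{HY}, V\~u \cite{Vu}, and Condat \cite{Condat} for the method without activations, whose iteration operator is $W_0$; in that setting, reordering the updates by an index shift is also standard. Random iterations of averaged operators with independent and identically distributed indices are studied by Hermer, Luke, and Sturm \cite[Section~3.3]{HLS}, who also start from a pathwise Fej\'er inequality. Windows of $N$ iterations are handled as is usual for intermittent control \cite{BB}, and as in \cite{BDV}. What we add is the observation that the activated iterations $W_1,\ldots,W_m$ remain averaged for the classical norm, and the proof that results from it.

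Section~\ref{sec:prelim} contains the notation and two elementary lemmas. The theorem is stated and proved in Section~\ref{sec:main}. Section~\ref{sec:appl} specializes it to constrained optimization, and Section~\ref{sec:concl} concludes.

\section{Notation and Preliminaries}
\label{sec:prelim}

The letters $\HH$, $\GG$, and $\KK$ denote real Hilbert spaces, $\weakly$ denotes weak convergence, and all random variables are defined on a probability space $(\Omega,\mathcal X,\PP)$. An operator $T\colon\KK\to\KK$, with fixed point set $\Fix T$, is $\alpha$-averaged for $\alpha\in\left]0,1\right[$ if
\begin{equation}
\label{e:avg}
(\forall y,y'\in\KK)\quad
\|Ty-Ty'\|^2\le\|y-y'\|^2-\frac{1-\alpha}{\alpha}\|(Ty-y)-(Ty'-y')\|^2.
\end{equation}
It is $\beta$-cocoercive for $\beta>0$ if $\scal{Ty-Ty'}{y-y'}\ge\beta\|Ty-Ty'\|^2$ for all $y,y'\in\KK$. If $M\colon\KK\rightrightarrows\KK$ is maximally monotone, then so is $M^{-1}$, and the resolvent $J_M=(\Id+M)^{-1}$ is single-valued and everywhere defined. If $M$ is also $\delta$-strongly monotone, then $M^{-1}$ is an everywhere defined $\delta$-cocoercive operator. These standard facts \cite{BC} make the algorithm well defined.

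The first lemma gathers two classical results, due to Browder and Opial \cite[Corollary~4.28 and Theorem~5.5]{BC}. We recall their usual proofs.

\begin{lemma}
\label{l:classical}
Let $(z^k)_{k\in\NN}$ be a sequence in $\KK$.
\begin{enumerate}
\item If $W\colon\KK\to\KK$ is nonexpansive, $z^k\weakly z$, and $Wz^k-z^k\to0$, then $Wz=z$.
\item Let $\varnothing\ne Z\subset\KK$. If $(\|z^k-z\|)_{k\in\NN}$ is nonincreasing for every $z\in Z$, and every weak sequential cluster point of $(z^k)_{k\in\NN}$ lies in $Z$, then $(z^k)_{k\in\NN}$ converges weakly to a point of $Z$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The sequence is bounded and $\|z^k-Wz\|\le\|z^k-z\|+o(1)$. Hence
\[
\|z-Wz\|^2=\|z^k-Wz\|^2-\|z^k-z\|^2-2\scal{z^k-z}{z-Wz}\le o(1).
\]
(ii) The sequence is bounded. If $z$ and $z'$ are weak sequential cluster points, then $\|z^k-z\|^2-\|z^k-z'\|^2$ converges, and so does $\scal{z^k}{z-z'}$. Thus $\scal{z}{z-z'}=\scal{z'}{z-z'}$, that is, $z=z'$.
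\end{proof}

When a computation is performed on two inputs, and a quantity takes the values $q$ and $q'$ in the two runs, we write $\Delta q=q-q'$. The second lemma is the standard estimate for a forward-backward step.

\begin{lemma}
\label{l:fb}
Let $M\colon\KK\rightrightarrows\KK$ be maximally monotone, let $E\colon\KK\to\KK$ be $\beta$-cocoercive, and let $\lambda>0$. For $(y,f)\in\KK^2$, set $y^+=J_{\lambda M}(y-\lambda(Ey+f))$. Then, for any two inputs $(y,f)$ and $(y',f')$,
\[
\frac{\|\Delta y^+\|^2}{\lambda}\le\frac{\|\Delta y\|^2}{\lambda}
-\Big(\frac1\lambda-\frac1{2\beta}\Big)\|\Delta y^+-\Delta y\|^2
-2\scal{\Delta f}{\Delta y^+}.
\]
\end{lemma}

\begin{proof}
Set $s=\Delta y^+-\Delta y$ and $e=Ey-Ey'$. Since $(y-y^+)/\lambda-Ey-f\in My^+$, monotonicity gives $2\scal{s/\lambda+e+\Delta f}{\Delta y^+}\le0$. It remains to substitute
\[
2\scal{s}{\Delta y^+}=\|\Delta y^+\|^2-\|\Delta y\|^2+\|s\|^2
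\quad\text{and}\quad
\scal{e}{\Delta y^+}\ge\beta\|e\|^2+\scal{e}{s}\ge-\frac{\|s\|^2}{4\beta}.\qedhere
\]
\end{proof}

\section{Main Problem and Algorithm}
\label{sec:main}

The setting is that of \cite{BDV}.

\begin{problem}
\label{prob}
The data are three maximally monotone operators $A\colon\HH\rightrightarrows\HH$ and $B,D\colon\GG\rightrightarrows\GG$, where $D$ is $\delta$-strongly monotone with $\delta>0$; a $\mu$-cocoercive operator $C\colon\HH\to\HH$; a bounded linear operator $L\colon\HH\to\GG$; and $\alpha_i$-averaged operators $T_i\colon\HH\to\HH$, for $1\le i\le m$. Put $S=\bigcap_{i=1}^m\Fix T_i$ and
\[
Z_0=\big\{(x,u)\in\HH\times\GG\;:\;0\in Ax+L^*u+Cx,\quad 0\in B^{-1}u-Lx+D^{-1}u\big\}.
\]
Find a point of $Z=Z_0\cap(S\times\GG)$, which is assumed to be nonempty.
\end{problem}

The next result is \cite[Theorem~3.1]{BDV}. There it is also assumed that $\HH$ is separable, that $L\ne0$, and that $\bar x^0=x^0$; we do not need these assumptions.

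\begin{theorem}
\label{t:main}
In Problem~\ref{prob}, let $\tau\in\left]0,2\mu\right[$ and $\gamma\in\left]0,2\delta\right[$ satisfy
\begin{equation}
\label{e:steps}
\|L\|^2<ab,\qquad\text{where}\quad a=\frac1\tau-\frac1{2\mu}
\quad\text{and}\quad b=\frac1\gamma-\frac1{2\delta}.
\end{equation}
Set $T_0=\Id$ and $I=\{0,\ldots,m\}$, and let $(\epsilon_k)_{k\in\NN}$ be independent random variables with ranges $I_k=\epsilon_k(\Omega)\subset I$. Given $(x^0,\bar x^0,u^0)\in\HH\times\HH\times\GG$, iterate
\begin{equation}
\label{e:algo}
(\forall k\in\NN)\quad
\left\lfloor
\begin{array}{l}
u^{k+1}=J_{\gamma B^{-1}}\big(u^k+\gamma(L\bar x^k-D^{-1}u^k)\big)\\[1pt]
p^{k+1}=J_{\tau A}\big(x^k-\tau(L^*u^{k+1}+Cx^k)\big)\\[1pt]
x^{k+1}=T_{\epsilon_{k+1}}p^{k+1}\\[1pt]
\bar x^{k+1}=x^{k+1}+p^{k+1}-x^k.
\end{array}
\right.
\end{equation}
Assume either of the following conditions.
\begin{enumerate}
\item $Z_0\subset S\times\GG$.
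\item There are an integer $N\ge1$ and a number $\zeta>0$ such that $\bigcup_{k=n}^{n+N-1}I_k=I$ for all $n\in\NN$, and $\PP(\epsilon_k=i)\ge\zeta$ for all $k\in\NN$ and $i\in I_k\smallsetminus\{0\}$.
\end{enumerate}
Then there is a $Z$-valued random variable $z^\infty$ such that $(x^k,u^k)\weakly z^\infty$ almost surely.
\end{theorem}

\begin{proof}
For $i\in I$, define $W_i\colon z=(x,u)\mapsto z^+=(x^+,u^+)$ on $\HH\times\GG$ by
\begin{equation}
\label{e:W}
\left\lfloor
\begin{array}{l}
p=J_{\tau A}\big(x-\tau(L^*u+Cx)\big)\\[1pt]
x^+=T_ip\\[1pt]
u^+=J_{\gamma B^{-1}}\big(u+\gamma(L(x^++p-x)-D^{-1}u)\big).
\end{array}
\right.
\end{equation}
The last three lines of \eqref{e:algo}, followed by the first line of the next iteration, say that
\begin{equation}
\label{e:shift}
z^{k+1}=W_{\epsilon_{k+1}}z^k,\qquad\text{where}\quad z^k=(x^k,u^{k+1}).
\end{equation}
By \eqref{e:steps}, the number $\theta=\|L\|/\sqrt{ab}$ is less than $1$, and
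\begin{equation}
\label{e:cs}
(\forall (x,u)\in\HH\times\GG)\quad 2|\scal{Lx}{u}|\le\theta\big(a\|x\|^2+b\|u\|^2\big).
\end{equation}
Since $a<1/\tau$ and $b<1/\gamma$, the quadratic form
\[
\|(x,u)\|_V^2=\frac{\|x\|^2}{\tau}-2\scal{Lx}{u}+\frac{\|u\|^2}{\gamma}
\]
lies between $1-\theta$ and $1+\theta$ times $\|x\|^2/\tau+\|u\|^2/\gamma$. Hence $\|\cdot\|_V$ is an equivalent Hilbert norm on $\HH\times\GG$, and it has the same weakly convergent sequences as the usual one. We will apply Lemma~\ref{l:classical} with this norm.

\medskip
\noindent\emph{Step 1: each $W_i$ is averaged for $\|\cdot\|_V$.}
Run \eqref{e:W} on two inputs and put
\[
s=\Delta p-\Delta x,\qquad r=\Delta x^+-\Delta p,\qquad t=\Delta u^+-\Delta u,
\qquad c=\min_{1\le j\le m}\frac{1-\alpha_j}{\tau\alpha_j}.
\]
Apply Lemma~\ref{l:fb} to the first line of \eqref{e:W} with $f=L^*u$, and to the third with $f=-L(x^++p-x)$. For the second line use \eqref{e:avg}, or $r=0$ if $i=0$. This gives
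\begin{align*}
\|\Delta p\|^2/\tau&\le\|\Delta x\|^2/\tau-a\|s\|^2-2\scal{L(\Delta x+s)}{\Delta u},\\
\|\Delta x^+\|^2/\tau&\le\|\Delta p\|^2/\tau-c\|r\|^2,\\
\|\Delta u^+\|^2/\gamma&\le\|\Delta u\|^2/\gamma-b\|t\|^2+2\scal{L(\Delta x^++s)}{\Delta u^+}.
\end{align*}
Add the three lines. The terms in $L\Delta x$ and $L\Delta x^+$ are the cross terms of $\|\Delta z\|_V^2$ and $\|\Delta z^+\|_V^2$, and the terms in $Ls$ sum to $2\scal{Ls}{t}$. Bounding the latter by \eqref{e:cs}, we obtain
\begin{equation}
\label{e:key}
\|\Delta z^+\|_V^2\le\|\Delta z\|_V^2-(1-\theta)\big(a\|s\|^2+b\|t\|^2\big)-c\|r\|^2.
\end{equation}
Since $\Delta z^+-\Delta z=(s+r,t)$, the equivalence of norms provides a constant $\kappa>0$, independent of $i$ and of the inputs, such that
\begin{equation}
\label{e:Wavg}
\|\Delta z^+\|_V^2\le\|\Delta z\|_V^2-\kappa\|\Delta z^+-\Delta z\|_V^2.
\end{equation}

\medskip
\noindent\emph{Step 2: $\Fix W_i=Z_0\cap(\Fix T_i\times\GG)$.}
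By the definition of the resolvents, $z$ belongs to the right-hand side if and only if $p=x$, $x^+=x$, and $u^+=u$ in \eqref{e:W}. So we only have to show that $W_iz=z$ forces $p=x$. Apply \eqref{e:key} to $z$ and a point of $Z$, for which the three equalities hold. Then $\Delta z^+=\Delta z$, and therefore $0=s=p-x$.

\medskip
\noindent\emph{Step 3: convergence.}
By Step 2, each $\hat z\in Z$ is fixed by all the $W_i$. Thus \eqref{e:shift} and \eqref{e:Wavg} give, at every point of $\Omega$,
\begin{equation}
\label{e:fejer}
(\forall\hat z\in Z)(\forall k\in\NN)\quad
\|z^{k+1}-\hat z\|_V^2\le\|z^k-\hat z\|_V^2-\kappa\|z^{k+1}-z^k\|_V^2.
\end{equation}
Fixing one $\hat z\in Z$ and summing, we get the nonrandom bound
\begin{equation}
\label{e:sum}
\sum_{k\in\NN}\|z^{k+1}-z^k\|_V^2\le R:=\frac{\|z^0-\hat z\|_V^2}{\kappa}.
\end{equation}
We claim that, almost surely, every weak sequential cluster point of $(z^k)_{k\in\NN}$ lies in $Z$.

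Assume (i). Fix a sample path and let $z^{k_n}\weakly z$. Since $I$ is finite, we may pass to a subsequence on which $\epsilon_{k_n+1}$ has a constant value $i$. Then $W_iz^{k_n}-z^{k_n}\to0$ by \eqref{e:sum}, and Lemma~\ref{l:classical}(i) yields $z\in\Fix W_i\subset Z_0=Z$.

Assume (ii). Fix $i\in\{1,\ldots,m\}$, and set $\rho_k=\|W_iz^k-z^k\|_V$ and $K=\{k\in\NN: i\in I_{k+1}\}$. The variable $\rho_k$ is a function of $(\epsilon_1,\ldots,\epsilon_k)$, so it is independent of $\epsilon_{k+1}$, and it equals $\|z^{k+1}-z^k\|_V$ when $\epsilon_{k+1}=i$. By monotone convergence and \eqref{e:sum},
\[
\zeta\,\EE\sum_{k\in K}\rho_k^2
\le\sum_{k\in K}\PP(\epsilon_{k+1}=i)\,\EE\rho_k^2
=\EE\sum_{k\in K}\mathbf 1_{\{\epsilon_{k+1}=i\}}\,\rho_k^2\le R.
\]
Hence, almost surely, $\rho_k\to0$ as $k\to\infty$ in $K$. For every $n\in\NN$, condition (ii) provides $k(n)\in K$ with $n\le k(n)<n+N$, and \eqref{e:sum} then implies $z^{k(n)}-z^n\to0$. Since $W_i$ is nonexpansive,
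\[
\rho_n\le\rho_{k(n)}+2\|z^{k(n)}-z^n\|_V\to0\quad\text{almost surely}.
\]
This holds for each of the $m$ values of $i$. By Lemma~\ref{l:classical}(i), almost surely, every weak sequential cluster point lies in $\bigcap_{i=1}^m\Fix W_i=Z$. The claim is proved.

By the claim, \eqref{e:fejer}, and Lemma~\ref{l:classical}(ii), we have $z^k\weakly z^\infty\in Z$ outside a null event, on which we set $z^\infty=\hat z$. Since $u^{k+1}-u^k\to0$ by \eqref{e:sum}, also $(x^k,u^k)\weakly z^\infty$. Finally, each $z^k$ takes finitely many values, so $z^\infty$ takes its values in a separable closed subspace. Its coordinates in an orthonormal basis of that subspace are limits of random variables, and hence $z^\infty$ is measurable.
\end{proof}

\begin{remark}
Three further points can be read from the proof.
\begin{enumerate}
\item \emph{Role of the extrapolation.} The map $(x,u)\mapsto(T_ix,u)$ need not be nonexpansive for $\|\cdot\|_V$. For instance, if $\HH=\GG=\mathbb R$, $L=\Id$, and $T_i=0$, it fixes the origin and sends $(\tau,1)$, of squared norm $1/\gamma-\tau$, to $(0,1)$, of squared norm $1/\gamma$. Thus Step 1 does not follow from composing this map with $W_0$. It works because the primal step is coupled to $u$ through $x+(p-x)$ and the dual step to $u^+$ through $x^++(p-x)$, with the same offset.

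\item \emph{A single deterministic activation.} If $m=1$ and $\epsilon_k\equiv1$, then \eqref{e:shift} is the Picard iteration of one averaged operator whose fixed point set is $Z$. This is the method of \cite{BL} with constant step sizes and no dual projection.

\item \emph{Weaker sampling condition.} Condition (ii) can be replaced by the existence of $\zeta>0$ and $N$ such that, for each $i\in\{1,\ldots,m\}$, the set $\{k\in\NN:\PP(\epsilon_{k+1}=i)\ge\zeta\}$ meets every block of $N$ consecutive indices. It suffices to take this set as $K$ in Step 3. In particular, the identity need never be drawn, and the probabilities at the other times may be arbitrarily small.
\end{enumerate}
\end{remark}

\section{Application to Constrained Convex Optimization}
\label{sec:appl}

The arc capacity expansion problem of \cite[Section~4]{BDV} has the form
\begin{equation}
\label{e:opt}
\min_{x\in\HH}\;F(x)+H(x)\quad\text{subject to}\quad Lx\in Q,
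\end{equation}
where $F$ is proper, lower semicontinuous, and convex, $H$ is convex with a $\mu^{-1}$-Lipschitz gradient, and $Q\subset\GG$ is nonempty, closed, and convex. The a priori information consists of closed convex sets $S_1,\ldots,S_m$ containing $L^{-1}(Q)$, such as selections of the constraints. Writing $N_Q$ for the normal cone and $P_{S_i}$ for the projection, take
\[
A=\partial F,\qquad B=N_Q,\qquad C=\nabla H,\qquad D=N_{\{0\}},\qquad T_i=P_{S_i}.
\]
Here $C$ is $\mu$-cocoercive \cite[Corollary~18.17]{BC} and $D^{-1}=0$. The convergence result used in \cite[Section~4]{BDV} takes the following pathwise form.

\begin{corollary}
Suppose that $Z_0\ne\varnothing$, and let $\tau\in\left]0,2\mu\right[$ and $\gamma>0$ satisfy $\gamma\|L\|^2<1/\tau-1/(2\mu)$. Then, for every sequence of indices $(\epsilon_k)_{k\in\NN}$ in $I$, the sequence $(x^k)_{k\in\NN}$ generated by \eqref{e:algo} converges weakly to a solution of \eqref{e:opt}.
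\end{corollary}

\begin{proof}
The operator $D$ is $\delta$-strongly monotone for every $\delta>0$, and the step size conditions of Theorem~\ref{t:main} hold for large $\delta$. Let $(x,u)\in Z_0$. Then $u\in N_Q(Lx)$, so $Lx\in Q$ and $x\in S$. Moreover, $-L^*u\in\partial(F+H)(x)$, so every feasible $y$ satisfies
\[
(F+H)(y)-(F+H)(x)\ge-\scal{u}{Ly-Lx}\ge0.
\]
Thus condition (i) holds and $x$ solves \eqref{e:opt}. Apply Theorem~\ref{t:main} with constant random variables.
\end{proof}

\section{Conclusions}
\label{sec:concl}

In the variables $(x^k,u^{k+1})$, the randomly activated primal-dual method of \cite{BDV} is a random product of finitely many operators that are averaged for one norm. The single estimate \eqref{e:key} proves this and also identifies their fixed points. When the a priori information is redundant, convergence is a deterministic fact. Otherwise, independence is used once, to show that the residual of each operator also vanishes along the iterations at which it is not drawn.

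\end{document}
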